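# The ODE Method Without Linear Growth: An Integral Test for the Stability of Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borkar and Meyn proved that stochastic approximation with a Lipschitz drift is stable when its ODE at infinity is asymptotically stable. We remove the Lipschitz and linear growth hypotheses. The stepsize is a Robbins–Monro gain multiplied by a nonincreasing function $\varphi$ of the accumulated size of the updates, so that $\varphi\equiv1$ gives the classical algorithm. The iterates are almost surely bounded under one integral test, which links $\varphi$ to the growth of the drift and the noise. For every power $\varphi(u)=u^{-p}$, $p\ge0$, the test is also necessary. In particular, (i) the exact growth limit for the classical algorithm is identified; (ii) AdaGrad-Norm is stable, for fields that need not be gradients, exactly in the range of subexponential growth; (iii) any integrable $\varphi$ gives stability with exponential tails, for every growth rate and every gain sequence.

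**Key words.** stochastic approximation, ODE method, stability, superlinear growth, adaptive stepsize, reinforcement learning

**AMS subject classifications.** 62L20, 93E15, 60G42

## 1. Introduction

We study the recursion in $\mathbb R^d$

$$X(n+1)=X(n)+a(n)F(n+1),\qquad F(n+1)=h(X(n))+M(n+1),\tag{1.1}$$

in which $M$ is martingale difference noise. Once the iterates are known to be bounded, their limits can be read from the ODE

$$\dot x(t)=h(x(t)).\tag{1.2}$$

Borkar and Meyn [4, Theorem 2.1] obtained boundedness from a second equation,

$$\dot x(t)=h_\infty(x(t)),\tag{1.3}$$

where $h_\infty(x)=\lim_{r\to\infty}h(rx)/r$. They assume that the origin is asymptotically stable for (1.3), that $h$ is Lipschitz, that the noise variance is $O(1+\|X(n)\|^2)$, and that the stepsizes are deterministic.

Their theorem has been extended to set-valued drifts [19], Markov noise [3, 16], slowly decreasing stepsizes [14], unbounded delays [20], and two time scales [17]. These extensions keep a linear bound on the growth of the drift. Faster scalings are proposed in [4, section 2.4], with the gradient of a polynomial as an example, but boundedness of the rescaled iterates is left there as a hypothesis. The obstacle is that an explicit step in a superlinear field overshoots, as is well known for Euler schemes [10].

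This paper determines how much growth the criterion (1.3) tolerates. We consider the stepsizes

$$a(n)=b(n)\,\varphi(N(n+1)),\qquad N(n)^2=1+\sum_{k<n}b(k)^2\|F(k+1)\|^2,\tag{1.4}$$

where $b(n)>0$ is a *gain* and $\varphi:[0,\infty)\to(0,\infty)$ is any nonincreasing *damping function*. The main examples are

$$\varphi_p(u)=\eta\min(1,u^{-p}),\qquad p\ge0,\quad\eta>0.$$

The case $p=0$ is the algorithm of [4]. The case $p=1$ with constant gain is AdaGrad-Norm [6, 25].

Suppose that the drift and the standard deviation of the noise are of order at most $g(\|x\|)$. Under a scale-free version of the hypotheses of [4], we prove stability for all square summable gains when

$$\int_1^\infty \frac{u\,du}{g\big(C\int_0^u\varphi\big)^2}=\infty\qquad\text{for every }C>0 .$$

For each $\varphi_p$ we construct a divergent example whenever this test fails. The classical algorithm thus tolerates $g(r)=r\sqrt{\log r}$ but no higher power of the logarithm. For $p<1$ the critical degree is $1/(1-p)$, for $p=1$ the limit is exponential growth, and for $p>1$ there is no limit.

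Other remedies for fast growth are known. Expanding truncations and projections [2, 5] reset or constrain the iterates. Andradóttir [1] normalizes with a second independent sample, and Kamal [12] designs the stepsize from a known Lyapunov function. The rule (1.4) uses one sample per step and no knowledge of the model. It has been studied extensively for gradient fields with uniform smoothness [11, 15, 25] or relaxed smoothness [8, 24], and [11] includes a stability theorem. Those arguments rest on descent of the objective. Here there is no objective, and $h$ need not be continuous. To our knowledge, neither the test nor its converse has appeared before.

The difficulty with (1.4) is that $a(n)$ depends on the sample it multiplies, so the update is biased [15]. We borrow the comparison with a predictable surrogate stepsize from [25], the absorption of the bias in a telescoping term from [24], and the use of a converse Lyapunov theorem from [23]. The new step is to take the surrogate at a conditional quantile of the sample size. This gives an estimate in which the growth rate does not appear: while $N(n)\le u$, the iterates stay within a distance of order $\int_0^u\varphi$. The test then follows by an Osgood-type argument, akin to nonexplosion criteria for diffusions [7].

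Section 2 states the results, section 3 applies them to $Q$-learning with a nonlinear utility, and section 4 contains the proofs.

## 2. Main results

The initial condition $X(0)$ is deterministic, and $X(n)$, $M(n)$, $b(n)$ are adapted to a filtration $\{\mathcal F_n\}$. Fix $q\in(1,2]$. The case of finite variance is $q=2$.

**(A1)** The function $h$ is Borel. There are a Borel function $\gamma:\mathbb R^d\to(0,\infty)$, a nondecreasing function $g:[0,\infty)\to(0,\infty)$, and a constant $C_0$ such that

$$\|h(x)\|\le C_0\gamma(x),\qquad \gamma(x)\le g(\|x\|),\qquad \lim_{r\to\infty}\frac{h(r\theta)}{\gamma(r\theta)}=h_\infty(\theta).$$

The limit is uniform over $\|\theta\|=1$, and $h_\infty$ is continuous. With $h_\infty(r\theta):=rh_\infty(\theta)$, the origin is asymptotically stable for (1.3).

**(A2)** The sequence $M(n+1)/\gamma(X(n))$ is a martingale difference sequence, and

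$$\mathsf E\big[\|M(n+1)\|^q\mid\mathcal F_n\big]\le C_0^q\,\gamma(X(n))^q .$$

When solutions of an ODE are not unique, stability refers to all of them. Since $h_\infty$ has no zero on the sphere, $\gamma$ is comparable to $\|h\|$ far from the origin. Thus (A1) restricts only the direction of the drift, and (A2) asks that the noise be at most of the order of the drift there.

We consider tapering and bounded gains.

**(TS)** Almost surely, $\sum_n b(n)=\infty$ and $\sum_n b(n)^q<\infty$.

**(BS)** There is a constant $\overline\alpha<\infty$ with $b(n)\le\overline\alpha$ for all $n$.

The pairing of $q$th moments with $q$-summable gains is known; see [18]. Put $B(u)=\int_0^u\varphi(s)\,ds$. The growth condition is the following.

**(G)** For every $C>0$,
$$\int_1^\infty\frac{u^{q-1}\,du}{g(CB(u))^q}=\infty .$$

### 2.1. Stability and convergence

**Theorem 2.1.** *Under* (A1), (A2), (TS), *and* (G), *for every initial condition,*

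$$\sup_n\|X(n)\|<\infty\qquad\text{and}\qquad N(\infty):=\lim_nN(n)<\infty\qquad\text{a.s.}$$

Theorem 2.1(i) of [4] is the case in which $h$ is Lipschitz, $q=2$, $\varphi\equiv1$, and $\gamma(x)=g(\|x\|)=1+\|x\|$. The second conclusion shows that $a(n)/b(n)$ has a positive limit, so damping changes the gain asymptotically only by a random factor.

**Theorem 2.2.** *Suppose in addition that $h$ is continuous and that $x^*$ is a globally asymptotically stable equilibrium of* (1.2). *Then $X(n)\to x^*$ a.s.*

*Proof.* By Theorem 2.1, $\sum b(n)^q\gamma(X(n))^q<\infty$ a.s. A martingale converges a.s. on the event that the conditional $q$th moments of its increments are summable [9, Theorem 2.17]. After localization, this shows that $\sum b(n)M(n+1)$ converges a.s.

The sequence $\varphi(N(n+1))$ is monotone with a positive limit. By Abel's test $\sum a(n)M(n+1)$ converges, and also $a(n)\to0$ and $\sum a(n)=\infty$. The Kushner–Clark lemma [13, Theorem 2.3.1] says that a bounded path of (1.1) with these three properties converges to $x^*$. ∎

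### 2.2. Sharpness

For $\varphi=\varphi_p$, condition (G) takes the following forms, which are verified in section 4.2.

| Damping | Condition (G) |
|---|---|
| $0\le p<1$ | $\int_1^\infty r^{q/(1-p)-1}g(r)^{-q}\,dr=\infty$ |
| $p=1$ | $\liminf_{r\to\infty}r^{-1}\log g(r)=0$ |
| $p>1$ | always satisfied |

None of these conditions can be relaxed.

**Theorem 2.3.** *Let $\varphi=\varphi_p$, and let $g$ be a positive nondecreasing function for which* (G) *fails. Then there is a model satisfying* (A1), (A2), *and* (TS) *with this $g$ such that $\|X(n)\|\to\infty$ with positive probability. In this model the gains are deterministic, $h$ is locally Lipschitz, and* (1.2) *is globally asymptotically stable.*

For nonintegrable damping functions other than powers, we prove only that (G) is sufficient.

### 2.3. Gains that need not vanish

Without damping, a constant gain tolerates no superlinear growth. If $g(r)/r\to\infty$, the noiseless recursion with $h(x)=-\operatorname{sign}(x)g(|x|)$ diverges from every large initial condition. With enough damping one obtains almost sure bounds, and the gain need not be small.

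**Theorem 2.4.** *Assume* (A1) *and* (A2).

(i) *There is a constant $K$, independent of $\varphi$, of the gains, and of $X(0)$, with the following property. If $B(\infty)<\infty$, then for arbitrary gains and all $t>0$,*

$$\mathsf P\Big(\sup_n\|X(n)\|>K\big[1+\|X(0)\|+(1+t)B(\infty)\big]\Big)\le e^{-t}.$$

(ii) *Let $\varphi=\varphi_1$. If* (BS) *holds and $\liminf_{r\to\infty} r^{-1}\log g(r)=0$, then $\sup_n\|X(n)\|<\infty$ a.s. If this lower limit is positive, then for every constant gain there is a model with growth bound $g$ that diverges with positive probability.*

In (i) the supremum of the whole path has an exponential tail, although the noise may have infinite variance.

### 2.4. Further extensions

Different coordinates may be scaled at different rates. Fix weights $w_1,\dots,w_d\ge1$ and set

$$\Delta_r=\operatorname{diag}(r^{w_i}),\qquad\rho(x)=\max_i|x_i|^{1/w_i},\qquad \|z\|_x=r\|\Delta_r^{-1}z\|\ \text{ with } r=\max(1,\rho(x)).$$

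In (1.4), (A1), and (A2), measure states by $\rho$, and measure the drift and noise at a state $x$ by $\|\cdot\|_x$. Replace the limit in (A1) by

$$\frac{r\Delta_r^{-1}h(\Delta_r\theta)}{\gamma(\Delta_r\theta)}\to h_\infty(\theta)\quad\text{uniformly on }\{\rho=1\},$$

and extend it by $h_\infty(\Delta_r\theta)=\Delta_rh_\infty(\theta)$.

**Theorem 2.5.** *With these changes, Theorems* 2.1, 2.2, *and* 2.4(i) *hold with $\rho(X(n))$ in place of $\|X(n)\|$.*

This admits drifts of any polynomial degree for the undamped algorithm. For an integer $m\ge2$, take

$$h(x)=\big(-x_1+\tfrac12(1+x_2^2)^{1/(2m)},\ x_1^m-x_2\big),\qquad w=(1,m),\qquad\gamma=\max(1,\rho).$$

Then $h_\infty(x)=(-x_1+\frac12|x_2|^{1/m},\,x_1^m-x_2)$, and $\max(|x_1|,\frac34|x_2|^{1/m})$ decays exponentially along (1.3). Since $g(r)=\max(1,r)$, condition (G) holds with $\varphi\equiv1$.

## 3. Reinforcement learning

Consider a finite Markov decision process with transition probabilities $P(i,j,a)$, costs $c(i,a)$, and discount factor $\beta\in(0,1)$. Risk-sensitive $Q$-learning passes the temporal difference through a utility function $\chi$. In synchronous form it is (1.1) with $X(n)=Q_n$ and

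$$F_{ia}(n+1)=\chi\Big(c(i,a)+\beta\min_{a'}Q_n(\Psi_{n+1}(i,a),a')-Q_n(i,a)\Big),$$

where $\Psi_{n+1}(i,a)$ is drawn from $P(i,\cdot,a)$ independently of the past. The analysis in [22] bounds the slopes of $\chi$ or uses truncation. We assume only that $\chi$ is continuous and strictly increasing, and that $\chi(t)/|t|^k$ has finite nonzero limits as $t\to\pm\infty$ for some $k\ge1$.

Take $\gamma(Q)=1+\|Q\|^k$, so that (A2) holds. With $\chi_\infty(t)=\lim_{r\to\infty}\chi(rt)/r^k$, the limit in (A1) on the unit sphere is

$$h_{\infty,ia}(Q)=\sum_jP(i,j,a)\,\chi_\infty\big(\beta\min_{a'}Q(j,a')-Q(i,a)\big).$$

At a coordinate with $|Q(i,a)|=\|Q\|_\infty$, every argument of $\chi_\infty$ has sign opposite to $Q(i,a)$. Hence $\|Q\|_\infty$ is a strict Lyapunov function for (1.3), and (A1) holds.

To treat (1.2), let $TQ(i,a)$ be the unique root $t$ of

$$\sum_jP(i,j,a)\,\chi\big(c(i,a)+\beta\min_{a'}Q(j,a')-t\big)=0 .$$

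The map $T$ is monotone and $T(Q+s\mathbf 1)=TQ+\beta s\mathbf 1$, so it is a contraction in the maximum norm. Its fixed point $Q^*$ is a zero of $h$. The same sign comparison shows that $\|Q-Q^*\|_\infty$ is a strict Lyapunov function for (1.2).

By Theorem 2.2, $Q_n\to Q^*$ a.s. under (TS) whenever $\varphi=\varphi_p$ with $p\ge1-1/k$. The single choice $p=1$ works for every $k$.

The polynomial example of [4] is covered in the same way. Suppose that $-h$ is the gradient of a polynomial of degree $k+1$ with positive definite leading form. Euler's identity gives $\theta\cdot h_\infty(\theta)<0$, so (A1) holds with $\gamma(x)=1+\|x\|^k$.

## 4. Derivations

Multiplying $\gamma$ and $g$ by a common constant affects none of the hypotheses. In the stability proofs we therefore assume that

$$\mathsf E\big[\|F(n+1)\|^q\mid\mathcal F_n\big]\le\gamma(X(n))^q.\tag{4.1}$$

### 4.1. Stability

We use Rosier's converse Lyapunov theorem [21] in the following form. Suppose that $f$ is a continuous vector field, that $f(\Delta_rx)=\Delta_rf(x)$ for $r>0$, and that the origin is asymptotically stable for $\dot x=f(x)$. Then there is a continuous function $U$, smooth and positive off the origin, with $U(\Delta_rx)=rU(x)$ and $\nabla U\cdot f<0$ off the origin. (Degree one is obtained by taking a root of Rosier's function.) Until section 4.4 we take $\Delta_r=rI$.

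**Lemma 4.1.** *There are a function $V$, positive constants $c_1,C_1,R$, and $\kappa\in(0,1)$ such that, for all $x$ and $z$,*

$$c_1\|x\|\le V(x)\le C_1(1+\|x\|),\qquad|V(x+z)-V(x)|\le\|z\|.$$

*Moreover, if $V(x)\ge R$, then $V$ is differentiable at $x$ and*

$$V(x+z)\le V(x)+\nabla V(x)\cdot z+\frac{C_1\|z\|^2}{V(x)},\qquad\nabla V(x)\cdot h(x)\le-\kappa\gamma(x).$$

*Proof.* Let $U$ be Rosier's function for $h_\infty$. There is a constant $C$ such that, for all $\theta$ on the unit sphere and all $\zeta$,

$$|U(\theta+\zeta)-U(\theta)|\le C\|\zeta\|,\qquad U(\theta+\zeta)-U(\theta)-\nabla U(\theta)\cdot\zeta\le C\|\zeta\|^2.\tag{4.2}$$

For small $\zeta$ this follows from smoothness and compactness. For the remaining $\zeta$ it follows from $U(y)=O(1+\|y\|)$.

Set $V=U/C$ and substitute $x=r\theta$, $z=r\zeta$. This gives every assertion but the last. For the last, $\nabla V(r\theta)\cdot h(r\theta)/\gamma(r\theta)$ converges uniformly to $\nabla V(\theta)\cdot h_\infty(\theta)$, whose maximum over the sphere is negative. ∎

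The next lemma controls the bias. Its constant does not depend on the scale $\sigma$ of the sample. Put $\Lambda=\kappa^{-q/(q-1)}$.

**Lemma 4.2.** *Let $\psi:[0,\infty)\to[0,\infty)$ be nonincreasing, and let*

$$A(v)=\int_0^v\big(\psi(s)-\psi(v)\big)\,ds .$$

*Then $A$ is nondecreasing. Suppose that $\sigma>0$ and that the random variables $\xi,S$ satisfy*

$$|\xi|\le S,\qquad\mathsf ES^q\le\sigma^q,\qquad\mathsf E\xi\le-\kappa\sigma.$$

*For a constant $N\ge0$, put $N'=(N^2+S^2)^{1/2}$. Then*

$$\mathsf E[\psi(N')\xi]\le\Lambda\,\mathsf E[A(N')-A(N)].$$

*Proof.* For $v\le v'$,

$$A(v')-A(v)=v\big(\psi(v)-\psi(v')\big)+\int_v^{v'}\big(\psi(s)-\psi(v')\big)ds\ \ge\ v\big(\psi(v)-\psi(v')\big)\ge0.\tag{4.3}$$

Choose $m\ge0$ with $\mathsf P(S>m)\le1/\Lambda\le\mathsf P(S\ge m)$. Put $N_*=(N^2+m^2)^{1/2}$ and $\psi_*=\psi(N_*)$.

On $\{S>m\}$ we have $0\le\psi(N')\le\psi_*$, so $(\psi(N')-\psi_*)\xi\le\psi_*S$. By Hölder's inequality,

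$$\mathsf E[S;\,S>m]\le\sigma\Lambda^{-(q-1)/q}=\kappa\sigma .$$

On $\{S\le m\}$ we have $|\xi|\le N'\le N_*$, so (4.3) gives

$$(\psi(N')-\psi_*)\xi\le A(N_*)-A(N')\le A(N_*)-A(N).$$

Combining the two cases,

$$\mathsf E[\psi(N')\xi]\le\psi_*\mathsf E\xi+\psi_*\kappa\sigma+A(N_*)-A(N)\le A(N_*)-A(N).$$

Finally, $A(N')\ge A(N)$ always, and $A(N')\ge A(N_*)$ with probability at least $1/\Lambda$. The claim follows. ∎

We can now prove the basic estimate.

**Lemma 4.3.** *There is a constant $K$, depending only on $q$ and the constants of Lemma* 4.1, *such that for arbitrary gains, all $t>0$, and all $u\in[1,\infty]$ with $B(u)<\infty$,*

$$\mathsf P\Big(\sup_{n:\,N(n)\le u}\|X(n)\|>K\big[1+\|X(0)\|+(1+t)B(u)\big]\Big)\le e^{-t}.$$

*Proof.* We freeze the recursion when $N$ passes $u$. Let $\psi$ equal $\varphi$ on $[0,u]$ and vanish beyond $u$. Let $A$ be as in Lemma 4.2, and write $\bar B=B(u)$, so that $0\le A\le\bar B$. Define

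$$z_n=\psi(N(n+1))\,b(n)F(n+1),\qquad\delta_n=\Lambda\big[A(N(n+1))-A(N(n))\big],$$

and $\bar X(n)=X(0)+\sum_{k<n}z_k$. If $N(n)\le u$, then $\bar X(n)=X(n)$. If $N(n)>u$, then $z_n=0$ and $\delta_n=0$.

When $N(n)\le u$ and $V(X(n))\ge R$, apply Lemma 4.2 conditionally on $\mathcal F_n$, with

$$\xi=b(n)\nabla V(X(n))\cdot F(n+1),\qquad S=b(n)\|F(n+1)\|,\qquad\sigma=b(n)\gamma(X(n)).$$

Its hypotheses hold by Lemma 4.1 and (4.1). Together with the trivial case $N(n)>u$, this gives

$$\mathsf E\big[\nabla V(\bar X(n))\cdot z_n-\delta_n\mid\mathcal F_n\big]\le0\qquad\text{on }\{V(\bar X(n))\ge R\}.\tag{4.4}$$

The quadratic variation has a deterministic bound. Since $\psi$ is nonincreasing and $s\varphi(s)\le B(s)$,

$$\sum_n\|z_n\|^2=\sum_n\psi(N(n+1))^2\big(N(n+1)^2-N(n)^2\big)\le\int_0^u2s\varphi(s)^2ds\le\bar B^2 .$$

Also $\sum_n\delta_n\le\Lambda\bar B$. Put $\lambda=1/(2+2\Lambda)$ and $e_n=\lambda(\|z_n\|+\delta_n)/\bar B$. By Minkowski's inequality,

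$$\sum_ne_n^2\le\tfrac14.\tag{4.5}$$

Let $v=\max\{R,\bar B,V(X(0))\}$ and

$$Y(n)=\frac{\lambda}{\bar B}\big[V(\bar X(n))-\Lambda A(N(n))-v\big].$$

Then $Y(0)\le0$ and $|Y(n+1)-Y(n)|\le e_n$. Let $\ell(s)=\log\cosh(s^+)$. Its derivative is 1-Lipschitz, takes values in $[0,1]$, and vanishes for $s\le0$. Set $y_n=0$ if $Y(n)\le0$, and otherwise set

$$y_n=\ell'(Y(n))\,\frac\lambda{\bar B}\big[\nabla V(\bar X(n))\cdot z_n-\delta_n\big].$$

If $Y(n)>0$, then $V(\bar X(n))>\max(R,\bar B)$. Taylor's inequality for $\ell$ and Lemma 4.1 therefore give, in all cases,

$$\ell(Y(n+1))-\ell(Y(n))\le y_n+\big(\tfrac12+C_1/\lambda\big)e_n^2 .$$

We have $|y_n|\le e_n\le\frac12$, and hence $y_n\le\log(1+y_n)+e_n^2$. Sum over $n$, and use (4.5) and the inequality $s\le\ell(s)+\log2$. This yields

$$Y(n)\le\log\prod_{k<n}(1+y_k)+C',\qquad C'=\log2+\tfrac14\big(\tfrac32+C_1/\lambda\big).$$

By (4.4) the product is a positive supermartingale with initial value 1. With probability at least $1-e^{-t}$ it never exceeds $e^t$. On that event, for all $n$,

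$$c_1\|\bar X(n)\|\le V(\bar X(n))\le v+\Lambda\bar B+(t+C')\bar B/\lambda .$$

Since $v\le R+\bar B+C_1(1+\|X(0)\|)$, the lemma follows. ∎

*Proof of Theorem* 2.1. By (4.1) and (TS), the terms of the nonnegative series

$$H=\sum_n\frac{b(n)^q\|F(n+1)\|^q}{\gamma(X(n))^q}$$

have a.s. summable conditional expectations. Hence $H<\infty$ a.s.

Suppose that $\mathsf P(N(\infty)=\infty)>0$. Then for some $m$ the event $E=\{N(\infty)=\infty,\ H\le m\}$ has probability $2\varepsilon>0$. Since $B(u)\ge B(1)>0$ for $u\ge1$, Lemma 4.3 provides one constant $C$ such that the events

$$G_u=\{\|X(n)\|\le CB(u)\text{ for all }n\text{ with }N(n)\le u\}$$

satisfy $\mathsf P(G_u)\ge1-\varepsilon$ for all $u\ge1$.

If $u\ge N(n)$ and $G_u$ occurs, then $\gamma(X(n))\le g(CB(u))$. Consequently

$$\int_{N(n)}^{N(n+1)}\mathbf 1_{G_u}\frac{qu^{q-1}\,du}{g(CB(u))^q}\le\frac{N(n+1)^q-N(n)^q}{\gamma(X(n))^q}\le\frac{b(n)^q\|F(n+1)\|^q}{\gamma(X(n))^q},$$

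where the last step uses the subadditivity of $s\mapsto s^{q/2}$. Sum over $n$ and integrate over $E$. Since $\mathsf P(E\cap G_u)\ge\varepsilon$, Tonelli's theorem gives

$$\varepsilon\int_1^\infty\frac{qu^{q-1}\,du}{g(CB(u))^q}\le m .$$

This contradicts (G), so $N(\infty)<\infty$ a.s.

For each integer $u$, letting $t\to\infty$ in Lemma 4.3 shows that the iterates are a.s. bounded on $\{N(\infty)\le u\}$. The union of these events has probability one. ∎

### 4.2. Sharpness

If $\varphi=\varphi_p$, then $X(n)/\eta$ obeys the same recursion with $\eta=1$, drift $h(\eta x)$, and growth bound $g(\eta r)$. We may therefore take $\eta=1$ here and in section 4.3.

We first verify the table in section 2.2.

- For $p<1$ and $u\ge1$ we have $u^{1-p}\le B(u)\le u^{1-p}/(1-p)$. For any $c>0$, the substitution $r=cu^{1-p}$ shows that $\int_1^\infty u^{q-1}g(cu^{1-p})^{-q}du$ diverges exactly when the integral in the table does.
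- For $p=1$ we have $B(u)=1+\log u$. If the integral in (G) is finite for some $C$, restricting it to $[u/2,u]$ shows that $u/g(CB(u))$ is bounded. Hence $\liminf r^{-1}\log g(r)\ge1/C$. Conversely, if $g(r)\ge e^{cr}$ for large $r$, the integral is finite for $C=2/c$.
- For $p>1$ the function $B$ is bounded, so (G) holds.

*Proof of Theorem* 2.3. There are two cases, with different causes of divergence.

*Case $p<1$: overshoot.* Let $s=2^{1-p}$ and $r_n=r_0s^n$ for $n\ge-1$, where $r_0(1+s)=2^{-p}\sqrt3$. Since (G) fails, comparison with the integrals over $[2^{n-1},2^n]$ gives $\sum_n(2^n/g(r_{n-1}))^q<\infty$. Thus (TS) holds for

$$b(n)=\max\Big\{\frac{2^n\sqrt3}{g(r_{n-1})},\ \frac1{n+1}\Big\}.$$

Let $\gamma$ be the even function on $\mathbb R$ that equals $g(0)$ on $[0,r_{-1}]$, equals $2^n\sqrt3/b(n)$ at $r_n$ for $n\ge0$, and is linear in between. Since $\gamma(r_n)\le g(r_{n-1})$, we have $\gamma(x)\le g(|x|)$. Take

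$$h(x)=-\frac{\gamma(x)\,x}{\max(|x|,r_0)},\qquad M\equiv0,\qquad X(0)=r_0 .$$

Then $h_\infty(x)=-x$, and (1.2) is globally asymptotically stable.

Suppose that $X(n)=(-1)^nr_n$ and $N(n)=2^n$. Then $N(n+1)^2=4^n+3\cdot4^n=4^{n+1}$. The next step points toward the origin and has length $2^n\sqrt3\cdot2^{-p(n+1)}=r_n+r_{n+1}$. By induction, $|X(n)|=r_n\to\infty$.

*Case $p=1$: bias.* There is $c\in(0,1]$ such that $e^{cr}/g(r)$ is bounded. Put $y_*=c/20$. Let the gains be any deterministic sequence with

$$e^{-cy_*/4}\le b(n+1)/b(n)\le1.\tag{4.6}$$

This includes $b(n)=1/(n+n_0)$ for large $n_0$, which satisfies (TS), and every constant sequence.

Let $\delta\in(0,1)$, to be chosen below. We work in $\mathbb R^2$. On the arc $-\pi/2\le\vartheta\le0$ of the unit circle, set $h_\infty=(1,\delta)$. Its angular component there is $\omega(\vartheta)=\delta\cos\vartheta-\sin\vartheta>0$. Extend $\omega$ and the radial component $\varrho$ smoothly around the circle so that $\omega>0$ and $\int_0^{2\pi}\varrho/\omega\,d\vartheta<0$. Every nonzero solution of (1.3) then winds around the origin and shrinks by a fixed factor on each turn, so the origin is asymptotically stable.

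Set

$$\gamma_0(x)=\frac{e^{cx_1^+}}{b(0)},\qquad h(x)=\frac{\gamma_0(x)h_\infty(x)}{\max(1,\|x\|)},\qquad M(n+1)=\gamma_0(X(n))\,(0,W(n+1)).$$

Here the $W(n)$ are i.i.d., equal to $2$ with probability $1/3$ and to $-1$ otherwise. Assumptions (A1) and (A2) hold with $\gamma$ a small multiple of $\gamma_0$. The ODE (1.2) is a time change of (1.3), so it is globally asymptotically stable.

Start at $X(0)=(0,-2)$, and let $y_n=b(n)\gamma_0(X(n))/N(n)$, so that $y_0=1$. While $X(n)$ lies in $D=\{x_1\ge0,\ x_2\le-1\}$, the recursion reads

$$X(n+1)-X(n)=s_n\zeta_n,\qquad y_{n+1}=\frac{b(n+1)}{b(n)}\,s_ne^{cs_n},$$

where

$$\zeta_n=(1,\delta+W(n+1)),\qquad s_n=\frac{y_n}{(1+y_n^2\|\zeta_n\|^2)^{1/2}} .$$

Since $1\le\|\zeta_n\|^2\le10$, we have $s_n\le1$ and so $y_{n+1}\le3$. If $y_n\ge y_*$, then

$$s_n\ge y_*(1+10y_*^2)^{-1/2}\ge y_*e^{-5y_*^2}\ge y_*/2 .$$

By (4.6) it follows that

$$\log(y_{n+1}/y_*)\ge-cy_*/4-5y_*^2+cy_*/2=0 .$$

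Thus, until the path leaves $D$, we have $y_n\in[y_*,3]$, and $X_1$ increases by at least $y_*/2$ at each step.

The conditional mean increment of $X_2$ is a continuous function of $(y_n,\delta)$. At $\delta=0$ it equals

$$\frac{2y_n}3\Big[(1+5y_n^2)^{-1/2}-(1+2y_n^2)^{-1/2}\Big]<0 .$$

By compactness we can fix $\delta,\mu\in(0,1)$ so that this mean is at most $-\mu$ for all $y_n\in[y_*,3]$.

The increments of $X_2$ are bounded by 1, and $e^t\le1+t+t^2$ for $|t|\le1$. Hence $e^{\mu X_2(n)}$, stopped on leaving $D$, is a supermartingale. The path can leave $D$ only through $\{x_2>-1\}$, and it does so with probability at most $e^{-\mu}$. On the complementary event, $X_1(n)\to\infty$. ∎

### 4.3. Gains that need not vanish

*Proof of Theorem* 2.4. Part (i) is Lemma 4.3 with $u=\infty$. The negative assertion in (ii) was proved in the case $p=1$ above. It remains to prove boundedness in (ii).

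Write $z_n=X(n+1)-X(n)$, $V_n=V(X(n))$, and $\sigma_n=b(n)\gamma(X(n))$. Then

$$\|z_n\|^2=1-N(n)^2/N(n+1)^2\le1 .$$

*Step 1: the initial phase.* Fix $t>0$ and $L$ with $L^{1-q}\le\kappa/2$. For $r>0$ put $u=\max(1,L\overline\alpha g(r))$, and let $T$ be the first $n$ with $N(n)>u$. By Lemmas 4.1 and 4.3 and the bound $\|z_n\|\le1$, there is a number $v\ge R$ such that

$$\mathsf P(V_n\le v\text{ for all finite }n\le T)\ge1-e^{-t},\tag{4.7}$$

and $v=O(1+\log u)$ as $r\to\infty$. By the hypothesis on $g$, we can choose $r$ so that $v+3\le c_1r$.

Let $E=\{T<\infty,\ V_T\le v\}$, and let $\tau$ be the first $n\ge T$ with $V_n>v+3$. Let $I_n$ be the indicator of $E\cap\{T\le n<\tau\}$, an event in $\mathcal F_n$. When $I_n=1$ we have $\|X(n)\|\le r$, and so

$$\sigma_n\le u/L\le N(n)/L.\tag{4.8}$$

*Step 2: one-step bounds.* Put $Z=b(n)F(n+1)/N(n)$, so that $z_n=Z(1+\|Z\|^2)^{-1/2}$. Both $\|z_n-Z\|$ and $\|z_n\|^2$ are at most $\min(\|Z\|,\|Z\|^2)\le\|Z\|^q$. When $I_n=1$ and $V_n\ge R$, Lemma 4.1, (4.1), and (4.8) therefore give

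$$\mathsf E[\nabla V(X(n))\cdot z_n\mid\mathcal F_n]\le-\frac{\kappa\sigma_n}{2N(n)},\qquad\mathsf E[\|z_n\|^2\mid\mathcal F_n]\le\frac{\sigma_n^q}{N(n)^q}.\tag{4.9}$$

For $s\ge R$, let $P_s(n)=((V_n-s)^+)^2$. With $C_2=1+2C_1$, Lemma 4.1 implies

$$P_s(n+1)\le P_s(n)+2(V_n-s)^+\,\nabla V(X(n))\cdot z_n+C_2\|z_n\|^2,\tag{4.10}$$

where the middle term is read as zero if $V_n\le s$.

*Step 3: quadratic variation above the level $v+1$.* Let $\pi_n=N(n)^{1-q}$ and $k=2/(q-1)$. Bernoulli's inequality gives

$$\|z_n\|^2=1-(\pi_{n+1}/\pi_n)^k\le k(1-\pi_{n+1}/\pi_n),$$

so $\sum_{n\ge T}\pi_n\|z_n\|^2\le ku^{1-q}$.

Multiply (4.10), with $s=v$, by $I_n\pi_n$. Take expectations and sum, using $\pi_{n+1}\le\pi_n$ and $P_v(T)=0$ on $E$. By (4.9),

$$\kappa\,\mathsf E\sum_nI_n(V_n-v)^+\frac{\sigma_n}{N(n)^q}\le C_2ku^{1-q}.$$

By (4.8), $\sigma_n^q\le(u/L)^{q-1}\sigma_n$. The second bound in (4.9) now yields

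$$\mathsf E\sum_nI_n\mathbf 1\{V_n\ge v+1\}\|z_n\|^2\le C_2k\kappa^{-1}L^{1-q}.\tag{4.11}$$

*Step 4: confinement.* Apply (4.10) with $s=v+2$. If $V_n<v+1$, then $P_s(n)=P_s(n+1)=0$, so only the steps counted in (4.11) contribute. Their first-order terms have nonpositive conditional mean by (4.9). Since $P_s(\tau)\ge1$ when $\tau<\infty$, optional stopping gives

$$\mathsf P(E,\ \tau<\infty)\le C_2^2k\kappa^{-1}L^{1-q}.$$

Together with (4.7), this bounds the probability of an unbounded path by $e^{-t}+C_2^2k\kappa^{-1}L^{1-q}$. Let $t$ and $L$ tend to infinity. ∎

### 4.4. Weighted scalings

*Proof of Theorem* 2.5. The proofs in section 4.1 use the geometry only through Lemma 4.1. The proof of Theorem 2.2 also carries over, because the norms $\|\cdot\|_x$ are uniformly equivalent to the Euclidean norm for $x$ in a bounded set. It therefore suffices to prove Lemma 4.1 with $\rho(x)$ and $\|z\|_x$ in place of $\|x\|$ and $\|z\|$.

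Let $U$ be Rosier's function for the dilations $\Delta_r$. It is comparable to $\rho$. Since $w_i\ge1$, we have $U(y)=O(1+\|y\|)$, so (4.2) holds on the compact set $\{\rho(\theta)=1\}$. For $x=\Delta_r\theta$ with $r\ge1$, and $z=\Delta_r\zeta$,

$$U(x+z)=rU(\theta+\zeta),\qquad\|z\|_x=r\|\zeta\|,\qquad\nabla U(x)\cdot z=r\,\nabla U(\theta)\cdot\zeta .$$

These identities and (4.2) give both increment bounds, up to a constant, when $\rho(x)\ge1$. The choice $z=h(x)$ gives the drift bound for large $r$.

The last identity also shows that $\nabla U$ is bounded on $\{\rho\ge1\}$. Hence $\widetilde U=\max(U,\max_{\rho=1}U)$ is globally Lipschitz. This supplies the first increment bound when $\rho(x)\le1$, where $\|\cdot\|_x$ is Euclidean. Taking a maximum with a constant does not enlarge increments, and $\widetilde U=U$ for large $\rho$. Thus a small multiple of $\widetilde U$ serves as $V$, with $R$ large. ∎
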